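\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bc{{\bf c}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bq{{\bf q}}
\def\br{{\bf r}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bx{{\bf x}}
\def\bz{{\bf z}}

\title{Quantized Adaptive Subgradient Algorithms Whose Regret and Communication Scale with Model Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized adaptive subgradient methods train $l_1$-regularized models on several workers, in the hope that a sparse model needs little communication. Their existing guarantees do not reflect this hope. The bound of Xu et al.\ is of order $d\sqrt T$ in dimension $d$ and uses more than $d$ bits per message. Later methods allow shorter messages, but multiply the regret by the square root of the compression factor. We give a deterministic algorithm, compressed in both directions, whose regret is governed by the gradient entries on the current support of the dual averaging model. This support is unknown and may change over time. If it never has more than $s$ elements, $b$ bits per message suffice for regret
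$O\big(sDG\min\{T,\sqrt{T\lceil s/b\rceil}+d/b\}\big)$,
where $D$ and $G$ bound the entries of the model and of the gradients. The dimension thus leaves the term that grows with $T$. We prove that this rate is minimax optimal up to a constant, for any fixed number of at least two workers and any fixed ratio $\lambda/G\in(0,1/2]$, where $\lambda$ is the regularization coefficient. For smooth stochastic problems, with no assumption on the trajectory, the leading term of our rate involves only the gradient noise on the coordinates that are active at the optimum.
\end{abstract}

\section{Introduction}
In data parallel training, $M$ workers compute gradients of a common model, and a parameter server aggregates them and broadcasts the result. When the dimension $d$ is large, these messages can dominate the training time. Models trained with an $l_1$ penalty often have only $s\ll d$ nonzero parameters. It is natural to ask whether the message length and the convergence rate can both depend on $s$ in place of $d$.

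Xu et al.~\cite{xu} pursued this idea with QCMD adagrad and QRDA adagrad, two quantized versions of the methods of Duchi et al.~\cite{duchi}. For QRDA adagrad with learning rate $\eta$ and initial diagonal $\delta$, their Theorem~2 bounds the expected regret by
\begin{equation}\label{old}
\frac{\delta\|\bx^*\|_2^2}{\eta}+\Big(\frac{\|\bx^*\|_\infty^2}{\eta}+\frac{\eta^2}{2}\Big)\,dG_\infty\sqrt T ,
\end{equation}
where $G_\infty$ measures the size of the quantized gradients. Their Theorem~1 gives the same order $dG_\infty\sqrt T$ for QCMD adagrad on smooth losses. A message costs $32+d+2s$ bits. Sparsity therefore does not improve the regret bound and saves only a constant factor in communication. The analysis also assumes unbiased messages, so it does not cover the threshold quantizer used in their experiments.

Later work treats biased compressors and much shorter messages. The best general result that we know is due to Yang, Li and Zhang~\cite{yang}. With $k$ coordinates per message in each direction, it gives the usual Euclidean regret bound times $\sqrt{d/k}$, and this factor is optimal for the class of compressors they consider. With dense gradients, the bound is linear in $d$ however sparse the model is.

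The obstacle is that no worker knows the support. It is determined by the average gradient, and a coordinate that matters to one worker may cancel in the average. We use two channels. A slow channel scans all coordinates at low accuracy and decides which are active. A fast channel carries quantized gradients of the active coordinates only. The learner restarts a coordinate whenever its status changes. As a result, the error of the slow channel is paid once for each nonzero coordinate of the comparator, however often the support changes. We call the method \emph{screened QRDA adagrad} (SQRDA adagrad).

The paper makes three contributions.
\begin{itemize}
\item We replace $dG_\infty\sqrt T$ in \eqref{old} by an AdaGrad-type quantity that counts only gradient entries on the current support. The bound holds on every gradient sequence. For any chosen $k$, a message has $O(k\log(2+s/k)+\log\log(4dT))$ bits, where $s$ is the current support size (Theorem~\ref{main}).
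\item For supports of size at most $s$ and messages of $b$ bits, we determine the minimax regret up to a constant when $M\ge2$ and $\lambda/G\in(0,1/2]$ are fixed. The dimension enters only through an additive term of order $sDGd/b$, and this term is necessary (Theorem~\ref{minimax}).
\item For smooth stochastic losses, we obtain a rate whose leading constant is the sum of the noise levels on the $s$ coordinates that are active at the optimum, as soon as $k\ge s$ (Theorem~\ref{stoch}).
\end{itemize}

\section{Related Work}
Three lines of work bear on our results.

\textbf{Gradient quantization.} QSGD~\cite{qsgd} and TernGrad~\cite{tern} are unbiased quantizers. Biased quantizers are usually combined with error feedback~\cite{seide}, which Tang et al.~\cite{tang} apply at both the workers and the server. Gao et al.~\cite{gao} combine error feedback with dual averaging for smooth composite problems, and Yang et al.~\cite{yang} do so for online problems. We use the same combination. Lower bounds with a factor $\sqrt{d/b}$ are known when each gradient is encoded separately~\cite{acmt,hoeven}. Our protocols have memory, so we prove the version we need.

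\textbf{Gradient sparsification and sparse models.} Sahu et al.~\cite{sahu} study hard thresholds with error feedback, and Modoranu et al.~\cite{modoranu} consider Top-$k$ selection in an AdaGrad metric. Our quantizer is related to both. The closest work in spirit is that of Grishchenko et al.~\cite{grish}, who shorten messages by identifying the support in a distributed proximal gradient method. Support identification by stochastic dual averaging is due to Lee and Wright~\cite{lee}. Acharya et al.~\cite{adfs} learn linear models from identically distributed data with communication logarithmic in $d$. Braverman et al.~\cite{braverman} show that some sparse estimation problems need communication linear in $d$. Our first two theorems concern nonsmooth losses that differ arbitrarily between workers and rounds, with a support that need never settle.

\textbf{Stochastic and online optimization.} Regularized dual averaging (RDA) is due to Xiao~\cite{xiao}, and its adaptive form to Duchi et al.~\cite{duchi}. AdaGrad is known to benefit from sparse \emph{gradients}~\cite{djm}, whereas we allow dense ones. Our data-dependent quantity resembles the delay-dependent bounds of McMahan and Streeter~\cite{mcmahan}, with the delays chosen in hindsight. We treat the $l_1$ penalty as linear on an orthant, as in~\cite{owl}, so our learning rate accumulates gradients of the whole composite objective. Bojovic et al.~\cite{bojovic} explain why accumulating only the loss gradient is harmful. Comparing an online rule with an offline rule that has a smaller budget goes back to Sleator and Tarjan~\cite{st}.

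\section{Problem Definition and Our Approach}
\textbf{Notations:} Vectors are bold and their entries are italic. We write $[d]=\{1,\dots,d\}$ and $[y]_+=\max\{y,0\}$, and we set $\sgn(0)=1$. The letters $c$ and $C$ without indices denote positive absolute constants. The server is node $0$ and the workers are nodes $1,\dots,M$. We give the nodes weights $\omega_0=1$ and $\omega_m=1/M$ for $m\ge1$.

\subsection{Problem Definition}
The domain is $\chi=\{\bx\in\R^d:\|\bx\|_\infty\le D\}$, where $D=\infty$ is allowed. The regularizer is $\phi(\bx)=\lambda\|\bx\|_1$. In round $t$ all workers hold the same model $\bx_t$. Worker $m$ receives a convex loss $f_t^{(m)}$ and a subgradient $\bg_t^{(m)}$ at $\bx_t$, with $\|\bg_t^{(m)}\|_\infty\le G$. The adversary may choose these after seeing $\bx_t$. We assume $0\le\lambda\le G$, since otherwise the zero model has no regret. Let $f_t$ and $\bg_t$ be the averages over the workers. The regret and its linearization are
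\begin{align*}
R_T(\bu)&=\sum_{t=1}^T\big[f_t(\bx_t)+\phi(\bx_t)-f_t(\bu)-\phi(\bu)\big],\\
\tilde R_T(\bu)&=\sum_{t=1}^T\big[\langle\bg_t,\bx_t-\bu\rangle+\phi(\bx_t)-\phi(\bu)\big]\ \ge\ R_T(\bu).
\end{align*}

In each round of a \emph{$b$-bit protocol}, every worker sends $b$ bits to the server, and the server then broadcasts $b$ bits. The nodes have unlimited memory, compute exactly, and may share a random seed. The model $\bx_t$ is a function of the seed and the earlier broadcasts.

Let $\bz_t^{(m)}=\sum_{\tau\le t}\bg_\tau^{(m)}$ and $\bz_t=\sum_{\tau\le t}\bg_\tau$. If full precision RDA adagrad were fed these gradients, its model in round $t$ would have support
\[
S_t=\{i\in[d]:|z_{t-1,i}|>\lambda(t-1)\},
\]
whatever its learning rate. This is our measure of model sparsity. The entries that will count towards the regret are
\begin{equation}\label{adef}
a_{t,i}=\mathbf 1[i\in S_t]\Big(\frac1M\sum_{m=1}^M\big(g^{(m)}_{t,i}-\lambda\sgn z_{t-1,i}\big)^2\Big)^{1/2},
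\qquad
\alpha_i=\Big(\sum_{t=1}^Ta_{t,i}^2\Big)^{1/2}.
\end{equation}
Thus $a_{t,i}\le 2G$, and $a_{t,i}$ vanishes off the support. On the support it measures the gradient of the loss plus the penalty.

A \emph{$k$-schedule} is a sequence $\pi=(\pi_1,\dots,\pi_{T-1})$ of subsets of $[d]$, each of size at most $k$. For each coordinate $i$, cut $[T]$ after every round $t$ with $i\in\pi_t$, and call the resulting intervals the \emph{blocks} of $i$. For a parameter $\delta>0$, define
\begin{equation}\label{gdef}
\ell_i(\pi)^2=\sum_{\text{blocks }I\text{ of }i}\Big(\sum_{t\in I}a_{t,i}\Big)^2,
\qquad
\Gamma=\min_{\pi}\sum_{i=1}^d\min\Big\{\ell_i(\pi),\frac{\ell_i(\pi)^2}{\delta}\Big\}.
\end{equation}
For $k=d$ we have $\Gamma\le\sum_i\alpha_i$, the AdaGrad bound restricted to the support. For smaller $k$, the quantity $\Gamma$ describes the best way, in hindsight, to refresh $k$ coordinates per round. The algorithm knows neither $S_t$ nor $\Gamma$.

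\subsection{Screened QRDA Adagrad}
\textbf{General framework.} The parameters are $k\in[d]$, $\eta>0$ and $\delta$, where
\[
P=\lceil d/k\rceil,\qquad K=288k,\qquad \delta\ge20GP .
\]
Each coordinate has a label $\kappa_{t,i}\in\{-1,0,1\}$, a diagonal weight $h_{t,i}$ and a running sum $Q_i$, all known to every node. It is \emph{active} in round $t$ if $\kappa_{t,i}\neq0$. Each node $m$ also keeps a private residual $\be^{(m)}$.

\textbf{Screening.} Split $[d]$ into $P$ groups of size at most $k$, and \emph{visit} one group per round in cyclic order. When $i$ is visited in round $t$, worker $m$ sends the bit $\sgn(z^{(m)}_{t,i}-\tilde z_i^{(m)})$. The worker and the server add $GP$ times this sign to the estimate $\tilde z^{(m)}_i$, which starts at zero. With $\tilde z_i=\frac1M\sum_{m\ge1}\tilde z_i^{(m)}$, the server sets
\begin{equation}\label{label}
\kappa_{t+1,i}=-\sgn(\tilde z_i)\,\mathbf 1\big[|\tilde z_i|>\lambda t+2\delta\big].
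\end{equation}

\textbf{Gradient quantization.} To quantize $\br\in\R^d$ in round $t$, put $\hat r_i=|r_i|/\sqrt{h_{t,i}}$ and $\rho_t^{\min}=G/(t\sqrt{K\delta})$. Let $\rho$ be the smallest number of the form $2^j\rho_t^{\min}$, $j=0,1,2,\dots$, such that $\sum_i\lfloor\hat r_i/(2\rho)\rfloor\le K$. By any fixed rule, choose integers $n_i$ with
\[
2\lfloor\hat r_i/(2\rho)\rfloor\le n_i\le\lfloor\hat r_i/\rho\rfloor,
\qquad
\sum_in_i=\min\Big\{2K,\sum_i\lfloor\hat r_i/\rho\rfloor\Big\}.
\]
The output $\bc=\mathcal Q_t(\br)$ has entries $c_i=\sgn(r_i)\,n_i\rho\sqrt{h_{t,i}}$. The message consists of $j$ and the signed integers. By construction,
\begin{equation}\label{qprop}
|c_i|+|r_i-c_i|=|r_i|,\qquad
|r_i-c_i|\le2\rho\sqrt{h_{t,i}},\qquad
\rho>\rho_t^{\min}\ \Rightarrow\ \sum_in_i\ge K .
\end{equation}
The last property holds because $\rho/2$ failed the test that defines $\rho$.

\medskip
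\noindent\textbf{Algorithm 1 (SQRDA adagrad).} Start with $h_{1,i}=\delta$ and all other variables zero. In round $t$:
\begin{enumerate}
\item The model is $x_{t,i}=\kappa_{t,i}\min\{D,\ \eta[-Q_i]_+/h_{t,i}\}$.
\item Worker $m$ forms $v^{(m)}_{t,i}=\kappa_{t,i}g^{(m)}_{t,i}+\lambda|\kappa_{t,i}|$. It sends $\bc_t^{(m)}=\mathcal Q_t(\be^{(m)}+\bv_t^{(m)})$ and its screening bits, and adds $\bv_t^{(m)}-\bc_t^{(m)}$ to $\be^{(m)}$.
\item The server forms $\bv_t^{(0)}=\frac1M\sum_{m\ge1}\bc_t^{(m)}$. It broadcasts $\bq_t=\bc_t^{(0)}=\mathcal Q_t(\be^{(0)}+\bv_t^{(0)})$, adds $\bv_t^{(0)}-\bq_t$ to $\be^{(0)}$, and updates
\[
E_{t,i}=E_{t-1,i}+\frac1{h_{t,i}}\sum_{m=0}^M\omega_m\big(c^{(m)}_{t,i}\big)^2 .
\]
\item For each visited $i$, the same broadcast announces the label \eqref{label} and the weight $h_{t+1,i}=\delta(1+\lfloor E_{t,i}/\delta\rfloor)$. All other labels and weights stay unchanged.
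\item Every node adds $q_{t,i}$ to $Q_i$. If $\kappa_{t+1,i}\ne\kappa_{t,i}$, it then resets $Q_i$ and its own residual $e^{(m)}_i$ to zero.
\end{enumerate}
Inactive coordinates have zero input and zero residual, so every $\bc_t^{(m)}$ is supported on the active set. We write $\be_t^{(m)}$ for the residual after quantization in round $t$ and before any reset. We write $\rho_t^{(m)}$ for the scale used by node $m$.

\subsection{Quantization Error}
The first lemma shows that screening activates only coordinates of $S_t$, with the sign that RDA would give them. It also shows that little is lost on the other coordinates.

\begin{lemma}\label{screen}
Let $\epsilon\in\{-1,1\}$. If $\kappa_{t,i}=\epsilon$, then $\epsilon z_{t-1,i}+\lambda(t-1)<-\delta$. If $\kappa_{t,i}\ne\epsilon$, then $\epsilon z_{t,i}+\lambda t\ge-3\delta$.
\end{lemma}
\begin{proof} Given in Appendix~\ref{ascreen}. \end{proof}

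The part of the gradient sum that the model of round $t$ has not yet used is
\[
\xi_{t,i}=q_{t,i}+\sum_{m=0}^M\omega_me^{(m)}_{t,i}.
\]
Let $\mathcal T_i$ be the set of rounds $t\le T$ in which $i$ is active and at least one of the following holds: $q_{t,i}\ne0$, $h_{t+1,i}\ne h_{t,i}$, $\kappa_{t+1,i}\ne\kappa_{t,i}$, or $t=T$.

\begin{proposition}\label{decomp}
For every $\bu\in\chi$,
\[
\tilde R_T(\bu)\le3\delta\|\bu\|_1+\frac1{2\eta}\sum_{i=1}^dh_{T,i}u_i^2+\frac\eta2\sum_{i=1}^d\sum_{t\in\mathcal T_i}\frac{\xi_{t,i}^2}{h_{t,i}} .
\]
This remains true if the messages $\bc^{(m)}_t$ are arbitrary vectors supported on the active set and the weights are arbitrary positive nondecreasing sequences.
\end{proposition}
\begin{proof} Given in Appendix~\ref{adecomp}. \end{proof}

\begin{lemma}\label{stable}
In Algorithm 1, for all $t,i,m$,
\[
h_{t+1,i}-h_{t,i}\in\{0,\delta\},\qquad h_{t,i}\le\delta+E_{t,i}\le3h_{t,i},\qquad
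\frac{\xi_{t,i}^2}{h_{t,i}}\le3\delta,\qquad \frac{\rho_t^{(m)}}{\rho_t^{\min}}\le18Pt\sqrt K .
\]
\end{lemma}
\begin{proof} Given in Appendix~\ref{astable}. \end{proof}

\begin{proposition}\label{error}
In Algorithm 1,
\[
\sum_{i=1}^dE_{T,i}\le48\Gamma+G,\qquad
\sum_{i=1}^d\sum_{t\in\mathcal T_i}\frac{\xi_{t,i}^2}{h_{t,i}}\le2500(\Gamma+G).
\]
\end{proposition}
\begin{proof} Given in Appendix~\ref{aerror}. \end{proof}

\textbf{Remark:} Apart from the last round, Proposition~\ref{decomp} charges the residual on only $O(k)$ coordinates per round. By \eqref{qprop}, a node whose residual is large on one coordinate has just sent at least $K$ units of comparable size. The quantization error can therefore be charged to what was transmitted, and unbiasedness is not needed.

\section{Convergence Analysis}
We now bound the regret and the message length together. The following lemma makes $\Gamma$ explicit.

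\begin{lemma}\label{gamma}
(a) If $p_1,\dots,p_d\in(0,1]$ and $\sum_ip_i\le k$, then $\Gamma\le\sum_i\alpha_i\sqrt{2/p_i}$.

(b) If $|S_t|\le s$ for all $t\le T$, where $s\ge1$, and $p=\lceil s/k\rceil$, then
\[
\Gamma\le\min\Big\{\sqrt{2p}\sum_i\alpha_i,\ \frac{8psG^2T}{\delta}\Big\}.
\]
\end{lemma}
\begin{proof} Given in Appendix~\ref{agamma}. \end{proof}

\begin{theorem}\label{main}
For every sequence of convex losses as above, every $T$ and every $\bu\in\chi$, SQRDA adagrad satisfies
\[
R_T(\bu)\le3\delta\|\bu\|_1+\frac{\delta\|\bu\|_2^2}{2\eta}+\Big(\frac{24\|\bu\|_\infty^2}{\eta}+1250\,\eta\Big)(\Gamma+G).
\]
In every round the support of $\bx_t$ is contained in $S_t$, and every message, in either direction, has
$O\big(k\log(2+|S_t|/k)+\log\log(4dt)\big)$ bits.
\end{theorem}
\begin{proof} Given in Appendix~\ref{amain}. \end{proof}

\textbf{Remark:} For $k=d$ and $\delta=20G$ we have $\Gamma\le2dG\sqrt T$, which recovers the order of \eqref{old} without unbiasedness. If only $s$ coordinates ever enter the support, $k=s$ gives $\Gamma=O(sG\sqrt T)$ with messages of $O(s+\log\log(4dT))$ bits.

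More generally, suppose that $|S_t|\le s$ in every round and that $\bu$ has at most $s$ nonzero entries, each bounded by $D<\infty$. Take $k\le s$, $\eta=D$ and $\delta=20GP+G\sqrt{pT}$. Lemma~\ref{gamma}(b) gives
\[
R_T(\bu)=O\big(DG\,s\sqrt{sT/k}+DG\,sd/k\big).
\]
The bound of~\cite{yang}, evaluated at contraction factor $k/d$, gradient norm $G\sqrt d$ and the favorable radius $D\sqrt s$, is $O(DG\,d\sqrt{sT/k})$. Our leading term is smaller by the factor $d/s$.

\medskip
The next theorem identifies the optimal rate for an exact bit budget. Let $\mathcal V$ be the infimum over $b$-bit protocols of the worst-case value of $\E\sup_{\bu\in\chi}R_T(\bu)$. The worst case is over adversaries that keep $|S_t|\le s$ for all $t\le T+1$.

\begin{theorem}\label{minimax}
Let $1\le s\le d$, $b\ge3$, $M\ge2$, $D<\infty$ and $0\le\lambda\le G/2$. Then
\begin{align*}
\mathcal V&\le C\,sDG\min\Big\{T,\ \sqrt{T\lceil s/b\rceil}+\frac db\Big\},\\
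\mathcal V&\ge c\,sDG\min\Big\{T,\sqrt{T\lceil s/b\rceil}\Big\}+c\,sD\lambda\min\Big\{T,\frac d{Mb}\Big\}.
\end{align*}
The upper bound is attained by a deterministic variant of Algorithm 1. For fixed $M$ and fixed $\lambda/G>0$, the two bounds agree up to a constant for all $s,d,b,T$.
\end{theorem}
\begin{proof} Given in Appendix~\ref{aminimax}. \end{proof}

Like the quantities in every AdaGrad bound, the sets $S_t$ depend on the gradients that the algorithm encounters. For smooth stochastic problems this dependence can be removed.

Let $\chi=\R^d$ and $\lambda>0$. Suppose that the tuples $(f_t^{(1)},\dots,f_t^{(M)})$ are independent and identically distributed over $t$. Different workers may have different distributions. Suppose that each loss is convex and $L$-smooth in the Euclidean norm, with gradient entries bounded by $G$. Let $f=\E f_t$ be finite and let $\bx^*$ minimize $F=f+\phi$. Define
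\[
S^*=\{i:|\nabla_if(\bx^*)|=\lambda\},\qquad
\gamma=\lambda-\max_{i\notin S^*}|\nabla_if(\bx^*)|>0,
\]
with $\gamma=\lambda$ if $S^*=[d]$. The set $S^*$ contains the support of $\bx^*$ and equals it under strict complementarity. For $i\in S^*$ let
\[
\sigma_i^2=\frac1M\sum_{m=1}^M\E\big(\nabla_if_t^{(m)}(\bx^*)-\nabla_if(\bx^*)\big)^2 .
\]

\begin{theorem}\label{stoch}
In this setting, put $\Lambda=\eta+\|\bx^*\|_\infty^2/\eta$ and $\Xi=d^{3/2}G/(\gamma\sqrt k)$. The average $\bar\bx_T$ of the first $T$ iterates of SQRDA adagrad satisfies
\begin{align*}
\E F(\bar\bx_T)-F(\bx^*)\le{}&\frac{C\Lambda}{\sqrt T}\bigg[\sum_{i\in S^*}\sigma_i+\frac1{\sqrt k}\Big(\sum_{i\in S^*}\sigma_i^{2/3}\Big)^{3/2}\bigg]\\
&+\frac CT\Big[\delta\|\bx^*\|_1+\frac{\delta\|\bx^*\|_2^2}\eta+\Lambda\Xi G+\Lambda^2\Xi^2L\Big].
\end{align*}
\end{theorem}
\begin{proof} Given in Appendix~\ref{astoch}. \end{proof}

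\textbf{Remark:} If $k\ge|S^*|$, H\"older's inequality bounds the first bracket by $2\sum_{i\in S^*}\sigma_i$. This takes the place of $dG_\infty$ in the rates of~\cite{xu}. The algorithm is not told $S^*$, $\gamma$, $L$ or the $\sigma_i$. The leading term of Gao et al.~\cite{gao} involves the noise on all $d$ coordinates, but it decreases with $M$, which ours does not. Our $1/T$ term is polynomial in $d$, so the gain in Theorem~\ref{stoch} concerns long runs.

\section{Conclusion}
We have shown that model sparsity can reduce both the message length and the regret of quantized adaptive subgradient methods. The dimension is paid for through an additive term, which reflects the time needed to find the support and cannot be avoided.

The results are theoretical, and the constants have not been optimized. They require a known bound $G$ and a domain that is a box or all of $\R^d$. We have not determined the exact dependence of the additive term on $M$ and on $\lambda/G$. It also remains open whether the leading term of Theorem~\ref{stoch} can be made to decrease with the number of workers at the same communication cost.

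\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{screen}}\label{ascreen}
After each visit to $i$, the estimate $\tilde z_i^{(m)}$ is within $GP$ of the current local sum. Indeed, by induction the gap is at most $2GP$ just before the visit, and the update moves the estimate by $GP$ in the direction of the sum.

Let $r<t$ be the last round before $t$ in which $i$ was visited, and let $\tilde z_i$ be the estimate formed then. If there is none, take $r=0$ and $\tilde z_i=0$. Then $t-r\le P$. By \eqref{label}, $\kappa_{t,i}=\epsilon$ if and only if $\epsilon\tilde z_i+\lambda r<-2\delta$. For $\tau\in\{t-1,t\}$,
\[
\big|(\epsilon z_{\tau,i}+\lambda\tau)-(\epsilon\tilde z_i+\lambda r)\big|\le GP+(G+\lambda)P\le\delta .
\]
Both claims follow. \qed

\medskip
In particular, an active coordinate lies in $S_t$ and has $\kappa_{t,i}=-\sgn z_{t-1,i}$. Hence
\begin{equation}\label{va}
\Big(\frac1M\sum_{m=1}^M\big(v^{(m)}_{t,i}\big)^2\Big)^{1/2}\le a_{t,i}\qquad\text{for all }t,i.
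\end{equation}

\subsection{Proof of Proposition~\ref{decomp}}\label{adecomp}
The linearized regret is a sum over coordinates, so fix $i$ and drop it from the notation. The learner's loss $g_tx_t+\lambda|x_t|$ is zero in inactive rounds.

Consider a maximal interval $(t_0,t_1]\subseteq[T]$ on which the label has a constant nonzero value $\kappa$. We call it a \emph{stretch}. On it, write $x_t=\kappa y_t$ with $0\le y_t\le D$, and put $v_t=\kappa g_t+\lambda$. The learner's loss is $v_ty_t$. Define
\[
\Phi_t(y)=y\sum_{\tau=t_0+1}^tv_\tau+\frac{h_ty^2}{2\eta}\quad(t_0<t\le t_1),\qquad\Phi_{t_0}=0 .
\]
The sum $Q$ and all residuals are zero when the stretch begins. In round $t$, the weighted sum of the residuals changes by $v_t-q_t$. Therefore
\[
\xi_t=\sum_{\tau=t_0+1}^tv_\tau-\sum_{\tau=t_0+1}^{t-1}q_\tau ,
\]
and step 1 of the algorithm says that $y_t$ minimizes $\Phi_t(y)-\xi_ty$ over $0\le y\le D$. By strong convexity, every such $y$ satisfies
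\begin{equation}\label{sc}
\Phi_t(y_t)-\Phi_t(y)\le\xi_t(y_t-y)-\frac{h_t}{2\eta}(y_t-y)^2\le\frac{\eta\xi_t^2}{2h_t}.
\end{equation}
Since $h_t$ is nondecreasing, $v_ty_t\le\Phi_t(y_t)-\Phi_{t-1}(y_t)$. Summing gives
\[
\sum_{t=t_0+1}^{t_1}v_ty_t\le\Phi_{t_1}(y_{t_1})+\sum_{t=t_0+1}^{t_1-1}\big[\Phi_t(y_t)-\Phi_t(y_{t+1})\big].
\]
If $t\notin\mathcal T$, then $y_{t+1}=y_t$ and the bracket vanishes. Also $t_1\in\mathcal T$. So \eqref{sc} yields, for every $0\le y\le D$,
\begin{equation}\label{stretch}
\sum_{t=t_0+1}^{t_1}v_t(y_t-y)\le\frac{h_Ty^2}{2\eta}+\frac\eta2\sum_{t\in\mathcal T\cap(t_0,t_1]}\frac{\xi_t^2}{h_t}.
\end{equation}

Now write $u=\epsilon|u|$ with $\epsilon\in\{-1,1\}$. Let $r\le T$ be the last round with $\kappa_r\ne\epsilon$, which exists because $\kappa_1=0$. By Lemma~\ref{screen}, the comparator's total loss is
\[
|u|(\epsilon z_T+\lambda T)\ge-3\delta|u|+|u|\sum_{t=r+1}^T(\epsilon g_t+\lambda).
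\]
If $r<T$, then $(r,T]$ is a stretch, and we apply \eqref{stretch} to it with $y=|u|$. To every other stretch we apply \eqref{stretch} with $y=0$. Adding these inequalities and summing over coordinates proves the claim. The argument used no further property of the messages or of the weights. \qed

\subsection{Proof of Lemma~\ref{stable}}\label{astable}
A reset can only decrease the absolute value of a residual. So by \eqref{qprop}, every node satisfies
\begin{equation}\label{flow}
|e^{(m)}_{t,i}|+|c^{(m)}_{t,i}|\le|e^{(m)}_{t-1,i}|+|v^{(m)}_{t,i}|,\qquad |e^{(m)}_{t,i}|\le2\rho^{(m)}_t\sqrt{h_{t,i}} .
\end{equation}
For a quantity indexed by $(t,i)$, let a hat denote its absolute value divided by $\sqrt{h_{t,i}}$. The weights are nondecreasing and at least $\delta$, so the first inequality of \eqref{flow} also holds with hats. A \emph{window} is a set of at most $P$ consecutive rounds. Put $B=2GP/\sqrt\delta$, so that $\rho_t^{\min}\le B/2$ and $B^2\le\delta/100$.

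\emph{Claim.} Suppose that $B'\ge B$ and that, at some node, $\sum_{t\in W}\hat v_{t,i}\le B'$ for every $i$ and every window $W$. Then $\hat e_{t,i}\le2B'$ for all $t,i$, and $\sum_{t\in W}\hat c_{t,i}\le3B'$ for all $i,W$.

Suppose that $t$ is the first round in which $\hat e_{t,i}>2B'$ for some $i$. By \eqref{flow}, we have $t>P$ and $\hat e_{\tau,i}>B'$ for all $\tau\in(t-P,t]$. In these rounds $\rho_\tau>B'/2\ge\rho_\tau^{\min}$, so \eqref{qprop} gives $\sum_j\hat c_{\tau,j}>KB'/2$. The total over the window exceeds $PKB'/2\ge144dB'$. But by \eqref{flow} this total is at most $\sum_j(\hat e_{t-P,j}+B')\le3dB'$, a contradiction. This proves the bound on the residuals. The bound on the outputs then follows from \eqref{flow}.

The workers satisfy the hypothesis with $B'=B$, because $|v^{(m)}_{t,i}|\le2G$. Hence the server satisfies it with $B'=3B$. Over a window, $E_{t,i}$ therefore grows by at most $(3B)^2+(9B)^2<\delta$. This gives $h_{t+1,i}-h_{t,i}\in\{0,\delta\}$.

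Let $r<t$ be the last visit to $i$ before round $t$, or $r=0$ if there is none. Then $\max\{\delta,E_{r,i}\}\le h_{t,i}\le\delta+E_{r,i}$ and $E_{t,i}\le E_{r,i}+\delta$. This gives the second statement.

Next, $\hat\xi_{t,i}\le9B+6B+2B=17B$, and $289B^2\le3\delta$. Finally, if $\rho_t^{(m)}>\rho_t^{\min}$, then some $n_i\ge1$. In that case $\rho_t^{(m)}\le\hat c^{(m)}_{t,i}\le9B=18Pt\sqrt K\rho_t^{\min}$. \qed

\subsection{Proof of Proposition~\ref{error}}\label{aerror}
Write $E_i=E_{T,i}$, $\mathcal E=\sum_iE_i$ and $\bar\rho_t^{\,2}=\sum_{m=0}^M\omega_m(\rho_t^{(m)})^2$, with $\bar\rho_0=0$. Since $n_i^2\ge n_i$, \eqref{qprop} gives
\[
K(\rho_t^{(m)})^2\le\sum_i\frac{(c^{(m)}_{t,i})^2}{h_{t,i}}+K(\rho_t^{\min})^2 .
\]
The node weights sum to $2$, and $2K\sum_t(\rho_t^{\min})^2\le4G^2/\delta\le G$. This proves the first of the following inequalities. The second follows from \eqref{flow} and Cauchy--Schwarz:
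\begin{equation}\label{scales}
K\sum_{t=1}^T\bar\rho_t^{\,2}\le\mathcal E+G,\qquad\sum_{m=0}^M\omega_m|e^{(m)}_{t,i}|\le2\sqrt{2h_{t,i}}\,\bar\rho_t .
\end{equation}

Fix a schedule $\pi$ that attains $\Gamma$. Put $\ell_i=\ell_i(\pi)$ and $Y_i=\sum_{t:\,i\in\pi_t}\bar\rho_t^{\,2}$. Since $|\pi_t|\le k=K/288$,
\begin{equation}\label{ysum}
\sum_iY_i\le(\mathcal E+G)/288 .
\end{equation}

\emph{First bound.} Let $I=(r,r']$ be a block of $i$, and let $a(I)=\sum_{t\in I}a_{t,i}$. Sum \eqref{flow} over $I$ for each worker. Minkowski's inequality and \eqref{va} give
\begin{equation}\label{wblock}
\Big(\frac1M\sum_{m=1}^M\Big(\sum_{t\in I}|c^{(m)}_{t,i}|\Big)^2\Big)^{1/2}\le a(I)+2\sqrt{h_{T,i}}\,\bar\rho_r .
\end{equation}
Next, sum \eqref{flow} over $I$ and over all nodes with weights $\omega_m$. Using $|v^{(0)}_{t,i}|\le\frac1M\sum_{m\ge1}|c^{(m)}_{t,i}|$, \eqref{va} and \eqref{scales}, we get
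\begin{equation}\label{sblock}
\sum_{t\in I}|q_{t,i}|+\sum_{m=0}^M\omega_m|e^{(m)}_{r',i}|\le a(I)+2\sqrt{2h_{T,i}}\,\bar\rho_r .
\end{equation}
Square \eqref{wblock} and \eqref{sblock} and add them over the blocks of $i$. Each left endpoint $r$ is either $0$ or a round with $i\in\pi_r$. Since $h_{T,i}\le\delta+E_i$,
\[
\sum_{t=1}^T\sum_{m=0}^M\omega_m(c^{(m)}_{t,i})^2\le4\ell_i^2+24(\delta+E_i)Y_i .
\]
The left side equals $\sum_th_{t,i}(E_{t,i}-E_{t-1,i})$. By Lemma~\ref{stable} it is at least
\[
\frac13\sum_t(\delta+E_{t,i})(E_{t,i}-E_{t-1,i})\ge\frac13\Big(\delta E_i+\frac{E_i^2}2\Big)\ge\frac16(\delta+E_i)E_i .
\]
So $X_i=[E_i-144Y_i]_+$ satisfies $X_i(\delta+X_i)\le24\ell_i^2$, which implies $X_i\le24\min\{\ell_i,\ell_i^2/\delta\}$. Summing over $i$ and using \eqref{ysum} gives $\mathcal E\le24\Gamma+(\mathcal E+G)/2$. Hence $\mathcal E\le48\Gamma+G$.

\emph{Second bound.} A round $t<T$ belongs to $\mathcal T_i$ only if $q_{t,i}\ne0$ or $i$ is visited. This happens for at most $2K+k\le3K$ coordinates. By \eqref{scales}, $\xi_{t,i}^2/h_{t,i}\le2q_{t,i}^2/h_{t,i}+16\bar\rho_t^{\,2}$. The rounds $t<T$ therefore contribute at most $2\mathcal E+48(\mathcal E+G)$.

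For $t=T$, apply \eqref{sblock} to the last block of $i$ to obtain $\xi_{T,i}^2/h_{T,i}\le2\ell_i^2/\delta+16Y_i$. Use this when $\ell_i\le\delta$, and use the bound $3\delta$ of Lemma~\ref{stable} otherwise. In both cases
\[
\xi_{T,i}^2/h_{T,i}\le3\min\{\ell_i,\ell_i^2/\delta\}+16Y_i .
\]
By \eqref{ysum}, the total over all rounds is at most $51(\mathcal E+G)+3\Gamma\le2500(\Gamma+G)$. \qed

\subsection{Proof of Lemma~\ref{gamma}}\label{agamma}
By Cauchy--Schwarz, if each block of $i$ contains at most $n$ rounds with $a_{t,i}\neq0$, then $\ell_i(\pi)^2\le n\alpha_i^2$.

(a) Let $N_i$ be the smallest power of two that is at least $1/p_i$. Then $N_i\le2/p_i$ and $\sum_i1/N_i\le k$. Take $k$ copies of the integers, and process the coordinates in order of increasing $N_i$. Assign to $i$ an unused residue class modulo $N_i$ in one of the copies. Such a class exists: the earlier periods divide $N_i$, so the earlier coordinates occupy exactly $\sum_{j\text{ earlier}}N_i/N_j<kN_i$ of the $kN_i$ classes. Put $i\in\pi_t$ when $t$ lies in its class. This is a $k$-schedule in which the blocks of $i$ have length at most $N_i$.

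(b) Consider the pairs $(t,i)$ with $i\in S_t$. Split the pairs of each round into at most $k$ groups of size at most $p$. Split the pairs of each coordinate, in time order, into groups of size $p$, the last possibly smaller. Regard each pair as an edge joining its two groups. This bipartite multigraph has maximum degree at most $p$, so by K\H{o}nig's theorem it has a proper edge coloring with $p$ colors.

Let $\pi_t$ consist of the $i$ for which $(t,i)$ has the first color. Then $|\pi_t|\le k$, and every full group of a coordinate contains the first color. Each block of $i$ thus contains fewer than $2p$ rounds with $i\in S_t$, so $\ell_i(\pi)^2\le2p\alpha_i^2$. It remains to note that $\sum_i\alpha_i^2\le4sG^2T$. \qed

\subsection{Proof of Theorem~\ref{main}}\label{amain}
By Lemma~\ref{stable} and Proposition~\ref{error},
\[
\sum_ih_{T,i}u_i^2\le\delta\|\bu\|_2^2+\|\bu\|_\infty^2(48\Gamma+G).
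\]
Substituting this and the second bound of Proposition~\ref{error} into Proposition~\ref{decomp} gives the regret bound. The statement about the support follows from Lemma~\ref{screen}.

Every node knows the active set, which has at most $|S_t|$ elements. The signed integers in a message form a vector on this set with $l_1$ norm at most $2K$. There are at most $2^{2K}\binom{|S_t|+2K}{2K}$ such vectors, so $O(k\log(2+|S_t|/k))$ bits suffice for them. By Lemma~\ref{stable}, the exponent $j$ takes $O(\log(4dt))$ values, and each new weight costs one bit. Screening adds at most $k$ bits to a worker's message and $2k$ bits to the broadcast. \qed

\subsection{Proof of Theorem~\ref{minimax}}\label{aminimax}
\textbf{Upper bound.} The function $\tilde R_T$ has a maximizer over $\chi$ that is supported on $S_{T+1}$. It therefore suffices to bound $\tilde R_T(\bu)$ for $\bu$ with at most $s$ nonzero entries. The constant model $\bx_t=0$ gives the bound $sDGT$.

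For the other bound, run Algorithm 1 with
\[
k=\min\{d,\lfloor b/3\rfloor\},\qquad p=\lceil s/k\rceil\le P,\qquad\eta=D,\qquad\delta=20GP+G\sqrt{pT},
\]
and make two changes. First, keep $h_{t,i}=\delta$ throughout. Second, replace the quantizer as follows.

By Lemma~\ref{screen}, at most $s$ coordinates are active at any time. Keep $s$ slots, and let each stretch (Appendix~\ref{adecomp}) occupy a slot that is free when it starts, chosen by a fixed rule. Split the slots into $p$ groups of size at most $k$, and poll one group per round in cyclic order. For a coordinate in a polled slot, each node outputs $\Delta$ times the sign of its residual plus its input, where $\Delta=2Gp$. All other outputs are zero. Every message now has at most $3k\le b$ bits.

By induction, a worker's residual is at most $\Delta$ in absolute value after a poll and at most $2\Delta$ at other times. The server's residual is always at most $\Delta$ in absolute value. Hence $|\xi_{t,i}|\le3\Delta$.

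There are at most $s(T/p+1)$ polls of slots. A stretch that ends before round $T$ lasts at least $P\ge p$ rounds, so there are at most $s(T/p+1)$ stretches. Thus $\sum_i|\mathcal T_i|\le2s(T/p+1)$, and Proposition~\ref{decomp} gives
\[
\tilde R_T(\bu)\le\frac72sD\delta+\frac{36sDG^2(pT+p^2)}\delta\le40sD\delta .
\]
Since $p\le5\lceil s/b\rceil$ and $P\le1+5d/b$, the upper bound follows.

\medskip
We prove the two terms of the lower bound separately. This suffices, since a maximum of two numbers is at least half their sum.

\textbf{Lower bound, first term.} The adversary below does not depend on the protocol's seed, so we may fix the seed. All workers receive the same linear loss. Its gradient is $g_{t,i}=-\lambda+\frac G2\beta_{t,i}$ for $i\le s$, with $|\beta_{t,i}|\le1$, and is zero for $i>s$. Thus $|S_t|\le s$.

Put $y_{t,i}=2x_{t,i}/D-1$. We have $-\lambda x+\lambda|x|\ge0$, with equality for $x\ge0$. Comparing with the better of $u_i=0$ and $u_i=D$ gives
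\[
\sup_\bu R_T(\bu)\ge\frac{DG}4\sum_{i\le s}A_i,\qquad A_i=\sum_t\beta_{t,i}y_{t,i}+\Big|\sum_t\beta_{t,i}\Big| .
\]

Let $n=\min\{T,\lceil s/(8b)\rceil\}$, $N=\lfloor T/n\rfloor$ and $H=n\sqrt N$. Then $H\ge\max\{1,\sqrt{Tn/2}\}$. Divide the first $Nn$ rounds into $N$ phases of length $n$. In each phase, draw independent uniform signs $\zeta_1,\dots,\zeta_s$. Dropping the index $i$, define $W_0=0$ and, for $t\le Nn$,
\begin{equation}\label{rec}
\theta_t=y_t+W_{t-1}/H,\qquad w_t=(2\sgn\theta_t+\zeta)/3,\qquad W_t=W_{t-1}+w_t .
\end{equation}
The adversary uses $\beta_t=w_t$ up to and including the first round with $|W_t|\ge H/2$. After that round, and after round $Nn$, it uses $\beta_t=0$. The recursion \eqref{rec} runs until round $Nn$ in either case.

Define the \emph{gain} of round $t$ as
\[
w_t\theta_t+\frac{w_t^2}{2H}\ \ge\ \frac{|\theta_t|}3+\frac1{18H}.
\]
The gains up to round $t$ sum to $\sum_{\tau\le t}w_\tau y_\tau+W_t^2/(2H)$. If the threshold is first reached in round $t$, then $H/2\le|W_t|\le3H/2$, and so $A_i\ge|W_t|-W_t^2/(2H)\ge3H/8$. If it is never reached, $A_i$ is at least the total gain. Call a phase \emph{good} for $i$ if its gains sum to at least $n^2/(18H)$. Since $Nn^2/(18H)=H/18\le 3H/8$, in both cases
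\[
A_i\ge\frac{n^2}{18H}\cdot\#\{\text{phases good for }i\}.
\]

Fix a phase and condition on the signs of the earlier phases. The models of this phase are then functions of its first $n-1$ broadcasts, which we denote by $\mathcal M$. Given $\mathcal M$, run \eqref{rec} through the phase with $\zeta_i=1$ and with $\zeta_i=-1$, using the same values $y_t$. As $\sgn$ is nondecreasing, the difference between the two values of $W$ grows by at least $2/3$ per round. In the $j$th round of the phase, the two values of $\theta$ thus differ by at least $2(j-1)/(3H)$. The gains of the two runs together are at least
\[
\sum_{j=1}^n\frac{2(j-1)+1}{9H}=\frac{n^2}{9H}.
\]
So there is a sign $\zeta_i'$, determined by $\mathcal M$, such that the phase is good for $i$ whenever $\zeta_i=\zeta_i'$.

Let $\iota_i$ be the mutual information between $\zeta_i$ and $\mathcal M$, in bits. The signs are independent, so $\sum_i\iota_i\le(n-1)b\le s/8$. Fano's and Pinsker's inequalities give $\Pr[\zeta_i=\zeta_i']\ge\frac12-\sqrt{\iota_i/2}$. By concavity, these probabilities average at least $1/4$. Hence $\E\sum_iA_i\ge sH/72$, and
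\[
\mathcal V\ge sDGH/288\ge c\,sDG\min\big\{T,\sqrt{T\lceil s/b\rceil}\big\}.
\]

\textbf{Lower bound, second term.} We may assume $\lambda>0$. We use the following theorem~\cite{ks,razborov}. There is a constant $c_0\in(0,1]$ with this property. Suppose two players hold sets $X,Y\subseteq[N]$ with $|X\cap Y|\le1$. Then every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges at least $c_0N$ bits in the worst case.

If $s>c_0d/12$, then $\min\{T,d/b\}\le\min\{T,\sqrt{Td/b}\}$ shows that the first term already dominates the second, up to a constant. So assume $s\le c_0d/12$.

Let $X,Y\subseteq[d]$, and suppose that $I=X\cap Y$ has at most $s$ elements. Give the workers linear losses that are the same in every round. The gradient entries are
\begin{itemize}
\item $\frac\lambda2-2\lambda\mathbf 1[i\in X]$ for $\lfloor M/2\rfloor$ workers,
\item $\frac\lambda2-2\lambda\mathbf 1[i\in Y]$ for another $\lfloor M/2\rfloor$ workers,
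\item $-\lambda$ for the remaining worker, if there is one.
\end{itemize}
These are bounded by $G$. With $\mu=2\lfloor M/2\rfloor/M\in[2/3,1]$, the average gradient is
\[
g_{t,i}=-\lambda+\frac{\mu\lambda}2\big(3-2\cdot\mathbf 1[i\in X]-2\cdot\mathbf 1[i\in Y]\big).
\]
We have $g_{t,i}\le-4\lambda/3$ on $I$ and $|g_{t,i}|\le2\lambda/3$ off $I$. So $S_t\subseteq I$, and the regret of round $t$ against $D\mathbf 1_I$ is at least $\frac\lambda3\|\bx_t-D\mathbf 1_I\|_1$.

Let $n=\min\{T,\lceil c_0d/(4Mb)\rceil\}$. Suppose that some protocol has expected regret at most $\lambda Dsn/60$ on all these instances. Let $\bar\bx$ be the average of its first $n$ models, and let $J=\{i:\bar x_i\ge D/2\}$. Then $\E\|\bar\bx-D\mathbf 1_I\|_1\le Ds/20$, and hence $\E|J\triangle I|\le s/10$.

Now take a disjointness instance on $d-s+1$ elements. The players add $s-1$ new elements to both sets and apply a public uniformly random permutation of $[d]$. They simulate $n-1$ rounds by exchanging all the workers' messages, after which both know $J$. If $|J|>2s$, they answer ``disjoint''. Otherwise the first player sends her membership bits on $J$, and the second announces whether $J$ contains a common element other than the added ones.

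The answer is always correct on disjoint inputs. On intersecting inputs $|I|=s$. Given the permuted sets and the seed, the original common element is uniformly distributed in $I$. It is therefore missing from $J$ with probability at most $1/10$. Also $\Pr[|J|>2s]\le1/10$ by Markov's inequality. The error is thus at most $1/5$. The number of bits exchanged is at most
\[
Mb(n-1)+2s+1<\frac{c_0d}4+\frac{c_0d}4\le c_0(d-s+1),
\]
which contradicts the cited theorem. Hence $\mathcal V\ge\lambda Dsn/60$. \qed

\subsection{Proof of Theorem~\ref{stoch}}\label{astoch}
Let $U=\sum_{t\le T}(F(\bx_t)-F(\bx^*))$ and $\mathcal R=\E U$. For fixed $T$ the iterates are bounded, so $\mathcal R$ is finite. The model $\bx_t$ is independent of the losses of round $t$, so $\mathcal R=\E R_T(\bx^*)$.

For a convex $L$-smooth function, the squared distance between two gradients is at most $2L$ times the Bregman divergence. Together with Jensen's inequality and $-\nabla f(\bx^*)\in\partial\phi(\bx^*)$, this gives, for every $\bx$,
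\begin{equation}\label{coco}
\|\nabla f(\bx)-\nabla f(\bx^*)\|_2^2\le\frac1M\sum_{m=1}^M\E\|\nabla f_t^{(m)}(\bx)-\nabla f_t^{(m)}(\bx^*)\|_2^2\le2L\big(F(\bx)-F(\bx^*)\big).
\end{equation}

Fix $i$. Call a round $t\le T$ \emph{wrong} if $i\in S_t$ and $\lambda\sgn z_{t-1,i}\ne\nabla_if(\bx^*)$. In a wrong round, $n=t-1$ is positive and $|z_{n,i}/n-\nabla_if(\bx^*)|\ge\gamma$. So at least one of the following holds:
\[
\Big|\sum_{\tau\le n}\big(g_{\tau,i}-\nabla_if(\bx_\tau)\big)\Big|\ge\frac{\gamma n}2,
\qquad
\Big|\sum_{\tau\le n}\big(\nabla_if(\bx_\tau)-\nabla_if(\bx^*)\big)\Big|\ge\frac{\gamma n}2 .
\]
The first sum is a martingale whose increments have conditional range at most $2G$. By the Azuma--Hoeffding inequality, the first event has probability at most $2\exp(-\gamma^2n/(8G^2))$. These probabilities sum over $n\ge1$ to at most $16G^2/\gamma^2$. By Cauchy--Schwarz and \eqref{coco}, the second event implies $n\le8LU/\gamma^2$. The expected number of wrong rounds is therefore at most $(8L\mathcal R+16G^2)/\gamma^2$.

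In a wrong round, $a_{t,i}^2\le4G^2$. In any other round with $a_{t,i}\ne0$, we have $i\in S^*$ and $a_{t,i}^2=\frac1M\sum_{m\ge1}(g^{(m)}_{t,i}-\nabla_if(\bx^*))^2$. Set $\sigma_i=0$ for $i\notin S^*$. Adding and subtracting $\nabla_if_t^{(m)}(\bx^*)$, and using \eqref{coco} and $\gamma\le G$, we obtain
\[
\E\alpha_i^2\le2T\sigma_i^2+4L\mathcal R+\frac{4G^2(8L\mathcal R+16G^2)}{\gamma^2}
\le2T\sigma_i^2+\frac{64G^2}{\gamma^2}(L\mathcal R+G^2).
\]

Let $Z=\sum_i\sigma_i^{2/3}$ and $\Sigma=\sum_i\sigma_i+Z^{3/2}/\sqrt k$. Apply Lemma~\ref{gamma}(a) with
\[
p_i=\min\Big\{1,\ \frac k{2d}+\frac{k\sigma_i^{2/3}}{2Z}\Big\},
\]
omitting the last fraction if $Z=0$. We have $\sqrt{2/p_i}\le2\sqrt{d/k}$ and $\sum_i\sigma_i/\sqrt{p_i}\le\sqrt2\,\Sigma$. Jensen's inequality then gives
\[
\E\Gamma\le3\Sigma\sqrt T+16\,\Xi\big(\sqrt{L\mathcal R}+G\big).
\]
Since $\Xi\ge1$, Theorem~\ref{main} yields
\[
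\mathcal R\le3\delta\|\bx^*\|_1+\frac{\delta\|\bx^*\|_2^2}{2\eta}+C\Lambda\big(\Sigma\sqrt T+\Xi G+\Xi\sqrt{L\mathcal R}\big).
\]
Finally, $C\Lambda\Xi\sqrt{L\mathcal R}\le\frac12\mathcal R+\frac12C^2\Lambda^2\Xi^2L$. Rearranging and using $\E F(\bar\bx_T)-F(\bx^*)\le\mathcal R/T$ completes the proof. \qed

\end{document}
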